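# Lossless Hash Kernels by Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a one-paragraph proof of the theorem of Shi et al. that hashing with duplicated features is unlikely to lose information. The proof does not track collisions among the duplicates of a feature, and it removes one of the two error terms of the original bound. A variant that counts dimensions gives an explicit guarantee for hash tables of linear size.

**Keywords:** Hashing, Hash Kernel, Information Loss, Bloom Filter, Random Matrix

## 1. Introduction

A hash kernel sends features to bins and keeps only the total in each bin. Colliding features may then become indistinguishable, and one remedy is to hash each feature several times. Shi et al. (2009b, Theorem 2) show that if $l$ features are each hashed $c$ times into $n$ bins by a random function, then no information is lost with probability at least

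$$1-l\left[1-(1-c/n)^c+(lc/n)^c\right]. \tag{1}$$

This is the theorem we reprove. The other theorems of that paper are quoted, or follow in a few lines from assumed or cited inequalities.

**Tracking collisions** The only proof of (1) that we know of in the literature is the original one. It looks for a bin that each feature shares with no other. To do so it introduces the number $c'$ of distinct bins hit by a feature, bounds a chain of $c'$ conditional collision probabilities, and estimates $\mathrm P(c'=c)$ by a birthday calculation. The case $c'<c$ is counted as a failure, which costs the term $1-(1-c/n)^c$.

**Our Contribution** We dispense with all of these steps. Hashing is a linear map, and it is injective as soon as each feature reaches a bin that the *earlier* features left empty. One estimate bounds the chance that this fails. The result is the stronger guarantee $1-l(lc/n)^c$, for all distributions and losses at once. The tools are classical and are credited below. Our contribution is the shorter route to (1) and the sharper bounds that come with it.

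**Outline** Section 2 reviews related work and Section 3 fixes the model. Section 4 contains the entire proof of (1). Section 5 gives an optional refinement, Section 6 compares the bounds numerically, and Section 7 concludes.

## 2. Previous Work

**Feature Hashing** The hash kernels considered here are those of Shi et al. (2009a,b). Weinberger et al. (2009) add random signs and prove tail bounds for the distortion of a fixed vector, and Freksen et al. (2018) make such bounds tight. Those results concern approximate preservation of norms, whereas (1) concerns exact preservation of information.

**Bloom Filters** Hashing a key several times goes back to Bloom (1970), on whose analysis Shi et al. model their proof. The exact false positive rate of a Bloom filter is delicate (Bose et al., 2008). We need only the crude folklore estimate, which bounds the number of occupied bins by the number of hash values inserted. Goodrich and Mitzenmacher (2011) recover values from bin totals by repeatedly finding a bin that holds a single key.

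**Retrieval Structures** Majewski et al. (1996) and Chazelle et al. (2004) store functions by ordering keys so that a hashing matrix becomes triangular. Dietzfelbinger and Pagh (2008) ask only for full rank, using the asymptotic rank results of Calkin (1997). Our proof uses the triangularity idea in its easiest form, with the order fixed in advance.

**Random Matrices** Revealing random vectors one at a time, and asking whether each lies in the span of its predecessors, is a standard device (Komlós, 1967). Section 5 also uses the idea of Odlyzko (1988) of counting the discrete points in a subspace through coordinates that determine them. Ahlswede et al. (2003) solve the corresponding extremal problem for binary vectors of constant weight and give an extension to multisets.

None of these results is assumed in the proofs below.

## 3. Hash Kernels with Duplicates

Let $l,c,n$ be positive integers. Duplicate $j\in\{1,\dots,c\}$ of feature $i\in\{1,\dots,l\}$ goes to bin $h(i,j)$. That $h$ is a random function means that these $lc$ values are independent and uniform on $\{1,\dots,n\}$.

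Each bin stores the sum of the feature values sent to it. A feature vector $x\in\mathbb R^l$ is therefore hashed to

$$Ax=\sum_{i=1}^l x_i a_i, \qquad\text{where}\quad a_i=\sum_{j=1}^c e_{h(i,j)}. \tag{2}$$

Here $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. The column $a_i$ of $A$ is nonzero exactly at the bins used by feature $i$.

## 4. Analysis

**Information Loss** We use the definition of Shi et al., written with infima so that minimizers need not exist.

**Definition 1 (Information Loss)** *Let $D$ be a distribution of labeled examples $(x,y)$ with $x\in\mathbb R^l$, and let $L$ be a loss function. We say that $h$ loses information for $(D,L)$ if*

$$\inf_f \mathbf E_D\,L(f(x),y)<\inf_g \mathbf E_D\,L(g(Ax),y).$$

The original theorem speaks of distributions on $n$ features, which we read as the $l$ features being hashed.

**Theorem 2** *With probability at least $1-l(lc/n)^c$, a random function $h$ loses no information for any pair $(D,L)$. In particular, this probability is at least (1).*

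For instance, take $l=10^5$, $n=10^8$ and $c=4$. Then (1) allows a failure probability of about $0.016$, while the theorem allows less than $2.6\cdot10^{-5}$.

**Proof** If $A$ has linearly independent columns, it has a left inverse $B$. Every predictor $f$ is then matched exactly by $g(z)=f(Bz)$, so no information is lost. Otherwise, for some $d<l$, the column $a_{d+1}$ is a linear combination of $a_1,\dots,a_d$, and so it vanishes wherever they all do. This means that all $c$ duplicates of feature $d+1$ landed in the at most $dc$ bins used by the first $d$ features. These duplicates are hashed uniformly, and independently of each other and of the first $d$ features, so this has probability at most $(dc/n)^c$. Summing over $d$ gives

$$\mathrm P(\operatorname{rank}A<l)\le\sum_{d=0}^{l-1}(dc/n)^c\le l(lc/n)^c. \tag{3}$$

It remains to compare with (1). If $c\le n$, the extra term $1-(1-c/n)^c$ is nonnegative. If $c>n$, then $|1-c/n|\le lc/n$, so (1) is at most $1-l\le0$. ■

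The proof never asks whether the duplicates of a feature land in distinct bins. They are independent trials either way, which is why the birthday calculation and its error term disappear.

**Linear Predictors** If $f$ is linear, so is $g$. Theorem 2 therefore also holds when Definition 1 is restricted to linear predictors.

**Limited Independence** It suffices that the hash values be uniform and $2c$-wise independent. In the bad event, each duplicate of feature $d+1$ shares its bin with a partner among the $dc$ earlier duplicates. There are $(dc)^c$ choices of partners. Each choice involves at most $2c$ hash values and is realized with probability $n^{-c}$, so (3) is unchanged.

## 5. Counting Dimensions

Full column rank is also necessary for the conclusion of Theorem 2. Suppose that $Av=0$ with $v\ne0$, and let $D$ give equal weight and different labels to the points $0$ and $v$. Hashing then raises the best classification error from $0$ to $1/2$. Any sharper guarantee must therefore be a sharper bound on the rank. We obtain one by using that $d$ columns span at most $d$ dimensions, although they may occupy $dc$ bins.

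**Theorem 3** *For a random function $h$, the probability that information is lost for some pair $(D,L)$ is at most*

$$\frac{(l-1)\,l\,(l+1)\cdots(l+c-1)}{(c+1)\,n^c}, \tag{4}$$

*where the numerator is a product of $c+1$ consecutive integers.*

To see the gain, let $\delta\in(0,1)$ and $c=\lceil\log_2(l/\delta)\rceil$. With $n\ge2(l+c)$ bins, (4) is at most $l2^{-c}\le\delta$. By contrast, $t^t\ge e^{-1/e}$ for all $t>0$, so $(lc/n)^c\ge e^{-n/(el)}$. Hence (1) and Theorem 2 are vacuous for every $c$ unless $n>el\ln l$.

**Proof** Since $a_1\neq0$, it suffices to bound the probability that $a_{d+1}$ lies in the span of $a_1,\dots,a_d$ for $1\le d<l$. Fix these $d$ columns. Call a vector a *histogram* if its entries are nonnegative integers with sum $c$. Every column of $A$ is a histogram.

If a histogram is a linear combination of $a_1,\dots,a_d$, then summing its entries shows that the coefficients add up to $1$. It therefore lies in their affine hull $W$, which has dimension $r\le d-1$. By Gaussian elimination, there are $r$ coordinates whose values determine a point of $W$. For a histogram these values are nonnegative integers with sum at most $c$. Thus $W$ contains at most $\binom{r+c}{c}\le\binom{d+c-1}{c}$ histograms.

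A histogram determines its $c$ hash values up to order, so $a_{d+1}$ equals a given histogram with probability at most $c!/n^c$. Consequently

$$\mathrm P(\operatorname{rank}A<l)\le\frac{c!}{n^c}\sum_{d=1}^{l-1}\binom{d+c-1}{c}=\frac{c!}{n^c}\binom{l+c-1}{c+1},$$

which equals (4). ■

In closely related models, tables of linear size are already known to suffice asymptotically, even for constant $c\ge3$ (Majewski et al., 1996; Calkin, 1997). The merit of (4) is that it is elementary, explicit and valid for all $l,c,n$.

## 6. Numerical Comparison

Table 1 evaluates the three bounds at the values of $l$ and $n$ used by Shi et al. The original bound gets worse beyond $c=3$, because its birthday term grows like $lc^2/n$. The other two columns show that this deterioration is an artifact of the analysis.

| $c$ | Shi et al. | Theorem 2 | Theorem 3 |
|---|---|---|---|
| 2 | $0.404$ | $0.400$ | $0.0333$ |
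| 3 | $0.0117$ | $2.70\cdot10^{-3}$ | $2.50\cdot10^{-5}$ |
| 4 | $0.0160$ | $2.56\cdot10^{-5}$ | $2.00\cdot10^{-8}$ |
| 5 | $0.0250$ | $3.13\cdot10^{-7}$ | $1.67\cdot10^{-11}$ |

Table 1: Upper bounds on the probability of information loss for $l=10^5$ and $n=10^8$, rounded to three significant digits.

## 7. Discussion

A hash kernel loses information only if some column of its matrix depends on the earlier ones. This requires $c$ independent hash values to fall into bins that are already occupied. The theorem of Shi et al. follows from this observation alone, with a better bound and a weaker assumption on the hash function.

## References

R. Ahlswede, H. Aydinian, and L. Khachatrian. Maximum number of constant weight vertices of the unit $n$-cube contained in a $k$-dimensional subspace. *Combinatorica*, 23(1):5–22, 2003.

B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.

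P. Bose, H. Guo, E. Kranakis, A. Maheshwari, P. Morin, J. Morrison, M. Smid, and Y. Tang. On the false-positive rate of Bloom filters. *Information Processing Letters*, 108(4):210–213, 2008.

N. J. Calkin. Dependent sets of constant weight binary vectors. *Combinatorics, Probability and Computing*, 6(3):263–271, 1997.

B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal. The Bloomier filter: An efficient data structure for static support lookup tables. In *Symposium on Discrete Algorithms*, 2004.

M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. In *International Colloquium on Automata, Languages and Programming*, 2008. arXiv:0803.3693.

C. Freksen, L. Kamma, and K. G. Larsen. Fully understanding the hashing trick. In *Advances in Neural Information Processing Systems 31*, 2018.

M. T. Goodrich and M. Mitzenmacher. Invertible Bloom lookup tables. In *Allerton Conference on Communication, Control, and Computing*, 2011. arXiv:1101.2245.

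J. Komlós. On the determinant of (0,1) matrices. *Studia Scientiarum Mathematicarum Hungarica*, 2:7–21, 1967.

B. S. Majewski, N. C. Wormald, G. Havas, and Z. J. Czech. A family of perfect hashing methods. *The Computer Journal*, 39(6):547–554, 1996.

A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory, Series A*, 47(1):124–133, 1988.

Q. Shi, J. Petterson, G. Dror, J. Langford, A. Smola, A. Strehl, and S. V. N. Vishwanathan. Hash kernels. In *Artificial Intelligence and Statistics*, 2009a.

Q. Shi, J. Petterson, G. Dror, J. Langford, A. Smola, and S. V. N. Vishwanathan. Hash kernels for structured data. *Journal of Machine Learning Research*, 10:2615–2637, 2009b.

K. Weinberger, A. Dasgupta, J. Attenberg, J. Langford, and A. Smola. Feature hashing for large scale multitask learning. In *International Conference on Machine Learning*, 2009. arXiv:0902.2206.
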